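# Limits of fading memory in importance-weighted Boltzmann learning. Two constant rewards and the near-optimality of power-law forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reinforcement learning rule of Lubashevsky and Kanemoto is studied without the mean field approximation. An agent chooses actions by the Boltzmann law, divides each reward by the probability of the action taken, and accumulates the results with a memory kernel. The case considered is one agent with zero initial action values and two actions with unknown constant rewards in $[0,1]$. The mean field equations allow the worst-case loss per step to fall as a power of the number of steps $n$. It is proved that no nonnegative nonincreasing kernel achieves this, even one tuned to $n$: the smallest attainable worst-case loss is $\exp[-\Theta(\sqrt{\ln n})]$. Up to the constant in the exponent, it is attained by a power-law kernel whose short-time cutoff and exponent depend on $n$. Exponential memory, and scale-free memory with a fixed exponent, cannot do better than an inverse power of $\ln n$. A kernel with a delay shows that monotonicity cannot be dropped from the lower bound.

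## 1 Introduction

Models of learning agents are usually analyzed after the random choice of actions has been averaged out. For exponentially fading memory this leads to equations of the replicator type [2]. Lubashevsky and Kanemoto [1] replaced the exponential kernel by a power law and obtained a fractional differential equation, which they applied to the rock-paper-scissors game.

Their construction has a second ingredient. If rewards are simply added up, an action that is taken more often gains value faster, and an isolated agent can become attached to one of two equivalent actions. Appendix A of [1] removes this instability from the mean field equations by giving each reward the weight $1/P$, where $P$ is the probability of the action taken.

The purpose of the present paper is to find how far this remedy works for the agent who actually draws the actions, and how much the design of memory can help. We use the test case of that appendix, two actions with constant rewards, but allow the rewards to differ. The time step, the perception threshold and the whole shape of the forgetting curve may be chosen freely.

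#### Lock-in and exploration

Without forgetting, the rule is the reward-based Exp3 algorithm [3] stripped of its forced exploration. It is also the on-policy natural policy gradient without a baseline. Chung et al. [5] and Mei et al. [6] proved that, for positive rewards, it locks onto an inferior action with positive probability. Lemma 1 below adapts their argument. Their results concern undiscounted accumulation and do not determine how small the resulting loss can be made by forgetting. We know of no earlier bound that is uniform over memory kernels.

The standard cures change the rule itself. Forced exploration [3], or the use of losses in place of rewards [4], gives a loss of order $n^{-1/2}$ per step. Here the rule is kept and only the memory is varied.

Power-law forgetting has been explained as an adaptation to the temporal statistics of the environment [7]. In our problem the environment is constant, and the power law is useful because the magnitude of the rewards is unknown. The kernel we use has the form of the power factor in Wickelgren's forgetting law [8].

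It will be shown that every fading memory leaves a worst-case loss of at least $\exp(-41\sqrt{\ln n})$ for large $n$, and that a suitably tuned power law attains a bound of the same form.

## 2 Agent memory and the loss of learning

### 2.1 Discrete time description

At the steps $s=0,1,\dots$ the agent takes an action $x_s\in\{1,2\}$. The rewards are constants $1\ge R_1\ge R_2\ge0$, and $\delta=R_1-R_2$. We write $i'$ for the action other than $i$. The choice probabilities, weights and action values are

$$
P_i(s)=\frac{e^{Q_i(s)}}{e^{Q_1(s)}+e^{Q_2(s)}},\qquad
Y_i(s)=\frac{\mathbf 1\{x_s=i\}}{P_i(s)},\qquad
Q_i(s)=R_i\sum_{k<s}K_{s-k}Y_i(k).
\tag{1}
$$

In particular $Q_i(0)=0$. The time step and the perception threshold are absorbed in the kernel. We call the kernel *fading* if $K_1\ge K_2\ge\dots\ge0$. Its capacity and the time needed to reach a given capacity are

$$
C(t)=\sum_{j=1}^tK_j,\qquad \tau(c)=\min\{t:C(t)\ge c\}\le\infty .
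$$

Put $q=Q_1-Q_2$. The part of $q(s+j)$ inherited from the steps before $s$ is

$$
V(s,j)=\sum_{k<s}K_{s+j-k}\,[R_1Y_1(k)-R_2Y_2(k)].
$$

Given the past, $Y_i-1$ has mean zero, mean absolute value at most 2, and variance $e^{Q_{i'}-Q_i}$. Hence $\mathbb EQ_i(s)=R_iC(s)$, which is the mean field solution.

The *loss* is the expected regret per step, and its worst-case value is

$$
\rho_n(K)=\sup_{R_1,R_2}\ \frac{\delta}{n}\sum_{s<n}\Pr(x_s=2).
$$

Throughout, $L=\ln n$ and $n$ exceeds a sufficiently large absolute constant. The symbols $O$ and $o$ in the proofs are uniform in the kernel and the rewards.

### 2.2 Memory models and the main results

The update rule of [1] is (1) with $K_j=A(1-1/T)^{j-1}$, where the memory span $T$ is measured in steps. Scale-free memory is introduced there after averaging. Its counterpart in (1) is obtained by integrating the kernel of [1] over each step. This gives $C(t)\propto1-E_\gamma[-(t/T)^\gamma]$, with $E_\gamma$ the Mittag-Leffler function, or $C(t)\propto t^\gamma$ when $T=\infty$. These kernels are fading because $E_\gamma(-x)$ is completely monotone [9]. All of them satisfy

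$$
\Lambda^{-1}A\min(t,T)^\gamma\le C(t)\le\Lambda A\min(t,T)^\gamma\qquad(t\ge1),
\tag{2}
$$

with $\Lambda$ depending only on $\gamma$. The exponential kernel has $\gamma=1$.

In the mean field approximation the loss at step $s$ is $\delta/(1+e^{\delta C(s)})\le1/C(s)$. For example, $C(t)=(t/\sqrt n)^\gamma$ with $0<\gamma<1$ has a vanishing time step and a predicted worst-case loss of order at most $n^{-\gamma/2}$. The true behavior is different.

**Theorem 1.** *For all large $n$, every fading kernel satisfies*

$$
\rho_n(K)\ge e^{-41\sqrt L}.
$$

*If it also satisfies (2) for some $0<\gamma\le1$, $\Lambda\ge1$, $A>0$ and $1\le T\le\infty$, then $\rho_n(K)\ge a\,L^{-8-4/\gamma}$, where $a>0$ depends only on $\gamma$ and $\Lambda$.*

**Theorem 2.** *Let $K_j=C(j)-C(j-1)$, where*

$$
C(t)=\Big(1+\frac tm\Big)^\gamma-1,\qquad \gamma=\frac1{\sqrt L},\qquad m=n^{0.999}.
\tag{3}
$$

*For all large $n$, this fading kernel satisfies $\rho_n(K)\le L^2e^{-\sqrt L/1000}$.*

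Together they give

$$
\inf_{K\ \mathrm{fading}}\rho_n(K)=\exp\big[-\Theta(\sqrt{\ln n})\big].
\tag{4}
$$

The constants have not been optimized, and the statement is asymptotic.

### 2.3 Two elementary estimates

Both estimates hold for every fading kernel.

**Lemma 1.** *Suppose action 2 is taken at step $s$ with weight at least an integer $S$, and $R_2C(S)\ge Q_1(s)+L+1$. Then, with conditional probability at least $1/2$, it is taken at all later steps before $n$.*

*Proof.* While action 2 is kept, $Q_1$ does not increase, and for $j\ge1$

$$
Q_2(s+j)\ge R_2[SK_j+C(j-1)]\ge R_2C(S+j-1)\ge R_2C(S).
$$

So the probability of switching is at most $1/(en)$ at each step. ∎

**Lemma 2.** *Fix $t$. Put $a_i=R_iC(t)$ and $\varepsilon_i=\max_{s\le t}\mathbb E|Q_i(s)-R_iC(s)|$. For $h>0$ and any integer $W\ge0$,*

$$
\varepsilon_i\le2R_iC(W)+\big(e^hR_iK_{W+1}a_i\big)^{1/2}+2a_i\max_{s\le t}\Pr\big(Q_{i'}(s)>h\big).
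$$

*Proof.* Split $R_i\sum_{k<s}K_{s-k}(Y_i(k)-1)$ into three parts. The terms with $s-k\le W$ give the first summand. The remaining terms with $Q_{i'}(k)>h$ give the third. The rest are orthogonal martingale differences, of total variance at most $e^hR_i^2\sum_{W<j\le t}K_j^2\le e^hR_iK_{W+1}a_i$. ∎

## 3 Lower bound for arbitrary fading memory

Two kinds of kernel are excluded at once. If $K_1>4L$, take $(R_1,R_2)=(1,1/2)$. Lemma 1 with $s=0$ and $S=1$ gives $\rho_n\ge1/8$. We therefore assume $K_1\le4L$ in Sections 3.1–3.3 and Appendix A. Then $c\le C(\tau(c))\le2c$ whenever $c\ge4L$ and $\tau(c)<\infty$.

If the capacity is small, the agent cannot perceive small rewards:

$$
C(\lfloor n/2\rfloor)\le c,\quad c\ge1\qquad\Longrightarrow\qquad\rho_n\ge\frac1{8c}.
\tag{5}
$$

Indeed, take $R_1=1/c$ and $R_2=0$. For $s\le n/2$ we have $\mathbb EQ_1(s)\le1$. Convexity of $1/(1+e^x)$ on $[0,\infty)$ gives $\Pr(x_s=2)\ge1/(1+e)$.

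Thus the capacity has to grow. The next two subsections show that it must not grow quickly on any scale.

### 3.1 Trapping by a single jump

**Proposition 1.** *If $c\ge L^6$ and $\tau(L^4c)\le n/2$, then*

$$
\rho_n\ge\frac{\tau(c)}{L^2c\,\tau(L^4c)}.
$$

*Proof.* Put $t=\tau(c)$, $S=\tau(L^4c)$ and $t'=\lfloor t+t/(2L)\rfloor$. Choose

$$
R_1=\frac{\ln S+2}{C(t)},\qquad R_2=\frac1{L^2c}.
$$

Since $S\ge L^9/4$, we have $\delta\ge1/c$. By concavity of $C$, the mean $R_1C(s)$ lies in $[\ln S+2,\ln S+3]$ for $t\le s\le t'$.

Markov's inequality gives $\Pr(Q_2(s)>1)\le3L^{-2}$ for $s\le t'$. Lemma 2 with horizon $t'$, $W=0$ and $h=1$ then gives $\varepsilon_1=O(1/L)$. Also $R_1K_1=o(1)$. So for each $s\in[t,t']$, with probability $1-o(1)$,

$$
x_{s-1}=1,\qquad Q_2(s)\le1,\qquad\ln S\le q(s)\le\ln S+4 .
$$

In this state action 2 is taken with probability at least $1/(60S)$, and its weight exceeds $S$. Lemma 1 applies because $R_2C(S)\ge L^2$.

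Hence, with probability at least $1/(240S)$, the last switch before $n$ occurs at $s$ and leads to action 2. These events are disjoint, there are at least $t/(2L)$ of them, and each leaves at least $n/3$ steps with action 2. ∎

### 3.2 Trapping by a cascade of three jumps

The factor $L^4$ in Proposition 1 is too large to yield (4). It can be reduced when the kernel also carries capacity on much shorter time scales. A rare trial of action 2 then reverses the preference for a short while. A trial of action 1 during this reversal has a large weight and pushes $q$ far above its mean. One more trial of action 2 traps the agent. Appendix A tunes the rewards to this sequence and proves the following.

**Proposition 2.** *Let $L^{2/3}\le y\le L$ and $L^{30}\le c\le e^{y/10}$. Suppose that $\tau(c/L^{20})\ge e^y\tau(L^6)$ and $\tau(3000Lc/y)\le n/2$. Then*

$$
\rho_n\ge\frac{\tau(c)}{c^4\,\tau(3000Lc/y)}.
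$$

### 3.3 Counting the scales

*Proof of Theorem 1.* Let $\ell=\sqrt L$, $k_0=\lceil L^{1/4}\rceil$ and $k_1=\lceil\ell\rceil$. Define $c_0=L^6$ and

$$
c_{k+1}=\begin{cases}L^4c_k,&k<k_0,\\ (6000\,\ell/k)\,c_k,&k_0\le k<k_1.\end{cases}
$$

Since $\ell^k/k!\le e^\ell$, we have $\ln c_{k_1}\le(\ln6000+1+o(1))\ell\le10\ell$. If $\tau(c_{k_1})>n/2$, the first claim follows from (5).

Otherwise $\tau(c_{k_1})<e^{\ell k_1}\tau(c_0)$, so there is a first $k<k_1$ with $\tau(c_{k+1})\le e^\ell\tau(c_k)$. If $k<k_0$, apply Proposition 1 with $c=c_k$. If $k\ge k_0$, then $c_k/L^{20}\ge c_{\lceil k/2\rceil}$, and the minimality of $k$ gives

$$
\tau(c_k/L^{20})\ge e^{k\ell/2}\tau(L^6).
$$

So Proposition 2 applies with $c=c_k$ and $y=k\ell/2$. In both cases $\rho_n\ge c_k^{-4}e^{-\ell}\ge e^{-41\ell}$.

Now assume (2). By (5) we may suppose $C(\lfloor n/2\rfloor)\ge\Lambda^2L^{10}$, which forces $AT^\gamma\ge\Lambda L^{10}$. Then

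$$
\tau(L^{10})\le\big\lceil(\Lambda L^{10}/A)^{1/\gamma}\big\rceil,\qquad
\tau(L^6)\ge\max\big\{1,(L^6/(\Lambda A))^{1/\gamma}\big\}.
$$

The ratio of these times is at most $2(\Lambda^2L^4)^{1/\gamma}$. Proposition 1 with $c=L^6$ gives the second claim. ∎

### 3.4 Memory with a delay

Theorem 1 fails without monotonicity. Let $d=\lceil n^{3/4}\rceil$, $K_j=0$ for $j\le d$, and $K_j=n$ for $j>d$. We show that $\rho_n(K)=O(Ln^{-1/4})$.

It suffices to treat $\delta\ge Ln^{-1/4}$. The steps $0,\dots,d$ are uniformly random, and $q(d+k)=n\Sigma_k$ with $\Sigma_k=\sum_{s<k}[R_1Y_1(s)-R_2Y_2(s)]$. Put $r=\lceil64L/\delta^2\rceil$. By Hoeffding's inequality, $\Sigma_k\ge\delta k/2$ for all $r\le k\le d+1$, except with probability $1/n$. The total weight of action 2 at the steps $d<s<d+r$ is below $\delta d/4$, except with probability $4r/(\delta d)$.

Outside these exceptions, $q\ge n$ from step $d+r$ on for as long as action 1 is kept. The loss is therefore $O(d/n+r/d)=O(n^{-1/4})$.

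## 4 Scale-free memory

This section proves Theorem 2. The cascades of Section 3.2 do occur for kernel (3). We show that they almost always lock the agent onto the better action before they grow large enough to trap it at the worse one.

### 4.1 Characteristic scales

Put $G=(n/m)^\gamma=e^{\sqrt L/1000}$ and $t_*=\lfloor n/G\rfloor$. The number $G$ exceeds every fixed power of $L$ and is $n^{o(1)}$. Formula (3), used also for real $t$, gives $G/2\le C(t_*)\le C(n)\le G$ and

$$
K_1\le\frac1m,\qquad K_j\le\frac Gj\ \ (j\le n),\qquad K_j\ge\frac\gamma{m+j},\qquad K_{j+1}\ge\Big(1-\frac1{m+j}\Big)K_j .
\tag{6}
$$

We must show that the loss is at most $L^2/G$, so we assume $\delta>L^2/G$.

Suppose first that $R_2\le G^{-2}$. Then $\Pr(Q_2(s)>1)\le1/G$ for $s\le n$. Lemma 2 with $t=n$, $W=0$ and $h=1$ gives $\varepsilon_1\le3R_1$. For $t_*\le s\le n$ it follows that $Q_1(s)\ge R_1G/4\ge L^2/4$, except with probability $12/G$. The loss is then $O(1/G)$. From now on $R_2>G^{-2}$.

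Let $u=\tau(1.4L/R_1)$. From (3) and $G^\gamma=e^{0.001}$ we get

$$
\begin{gathered}
mG^{30}\le u\le nG^{-30},\qquad1.4L\le R_1C(u)\le1.4L+1,\\
R_1[C(uG^{21})-C(u)]\le0.05L,\qquad R_1uK_{u+1}=O(\sqrt L).
\end{gathered}
\tag{7}
$$

Finally set

$$
v_2=uG^{-3},\qquad v_1=uG^5,\qquad S=uG^{20}.
$$

### 4.2 Extreme steps and calm steps

Action $i$ is *neglected* at step $s$ if $Q_{i'}(s)-Q_i(s)>\ln v_i$. A step is *extreme* if some action is neglected. Taking the neglected action is a *surprise*. Let $D(s)$ be the number of extreme steps before $s$, and put

$$
b_k=Y_2(k)\,\mathbf 1\{2\text{ is neglected at }k\}+\mathbf 1\{1\text{ is neglected at }k\},
$$

$$
B(s)=\sum_{k<s}b_k,\qquad H(s)=R_1\sum_{k<s}K_{u+s-k}\,b_k .
$$

The quantity $b_k$ measures how much an extreme step can favor action 2. Given the past, its mean is 1 at an extreme step and 0 otherwise.

A step $s\le t_*$ is *calm* if

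$$
\min_iQ_i(s)\le G^2,\qquad\delta C(s)\ge0.9L,\qquad V(s,j)\ge\delta[C(s+j)-C(j)]-0.3L\ \text{ for all }j\ge u .
\tag{8}
$$

Whether a step is calm or extreme is known before its action is drawn. The following is proved in Appendix B.

**Lemma 3.** *There is an event $\Omega$ of probability $1-O(1/n)$ on which*

(a) *every extreme step $s\le t_*$ with $H(s)\le0.2L$ is calm;*

(b) $D(t_*)+B(t_*)\ge S$.

Suppose action $i$ is neglected at step $s$. Consider the continuation in which $i'$ is taken at every step from $s$ on. Its *length* $J\le\infty$ is the number of consecutive steps, starting with $s$, at which $i$ is neglected. The power law prevents the neglect from ending abruptly.

**Lemma 4.** *Suppose $Q_i(s)\le2G^2$ and $J\le u$. At each of the last $\lceil J/(20G^2)\rceil$ of these $J$ steps, $Q_{i'}-Q_i\le\ln v_i+1$. At each of them a surprise has conditional probability at least $1/(3v_i)$.*

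*Proof.* Put $Z(j)=Q_{i'}(s+j)+1$ along the continuation, and let $j<J$. By (6), the part of $Q_{i'}(s+j)$ inherited from before $s$ loses at most the fraction $1/(m+j)$ in the next step. The weights since $s$ lie in $[1,1+1/v_i]$, so the remaining part loses at most $K_1/v_i\le1/(m+j)$. Therefore $Z(j+1)\ge(1-\frac1{m+j})Z(j)$, and

$$
Z(j)-Z(J)\le Z(J)\,\frac{J-j}{m+j-1}.
$$

The value $Q_i$ does not increase, so $Z(J)\le2G^2+\ln v_i+1\le3G^2$. For $J-j\le\lceil J/(20G^2)\rceil$ the right-hand side is at most 1. Hence $Q_{i'}-Q_i$ at step $s+j$ exceeds its value at $s+J$ by at most 1. ∎

### 4.3 Episodes

An *episode* starts at a calm extreme step that does not belong to an earlier episode. It consists of the consecutive steps at which the same action is neglected, up to and including the first surprise, if any.

An episode is *successful* if, from its start to step $n-1$, every step is extreme, at most two surprises occur, and the neglected action changes only immediately after a surprise. Once a successful episode has started, episodes can end only by surprises. So at most three episodes are successful.

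**Lemma 5.** *Let an episode start at $s$, and let $J$ be the length of the continuation from $s$.*

(a) *If $J>u$, then action 2 is the neglected one, and $q(s+j)\ge1.05L$ along the continuation for all $j\ge u$.*

(b) *Given the past at $s$, the episode is successful with probability at least $\min(J,u)/(uG^{17})$.*

*Proof.* We first record two deterministic consequences of (7) and (8).

Suppose action 1 is taken from step $s'\ge s$ on, and the total weight of action 2 in $[s,s')$ is at most $6u$. Then

$$
q(s'+j)\ge-0.3L+R_1C(u)-6uR_1K_{u+1}\ge1.05L\qquad(j\ge u).
\tag{9}
$$

Suppose instead that $s\le s'\le s+u$, that the total weight of action 2 in $[s,s')$ is at most $4u$, and that at the steps $s',\dots,s'+u-1$ action 1 is neglected and action 2 is taken. Then

$$
q(s'+u)\ge0.9L-\delta C(2u)-0.3L-(1+v_1^{-1})R_2C(u)-4uR_1K_{u+1}\ge-0.9L .
\tag{10}
$$

Since $\ln v_1>0.9L$, action 1 is not neglected at $s'+u$. Taking $s'=s$ in (9) and (10) proves (a). We turn to (b).

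*Action 1 is neglected.* We treat a slightly more general situation. Let action 1 be neglected at a step $s'\in[s,s+u]$ with $Q_1(s')\le2G^2$, and let the weight of action 2 in $[s,s')$ be at most $4u$. By (10), the continuation from $s'$ has length $J_1\le u$.

Each of its steps is reached without a surprise with probability at least $1-u/v_1\ge1/2$. By Lemma 4, with probability at least $J_1/(120G^2v_1)$ the first surprise occurs at one of these steps, $s''$, with $Q_2(s'')\le3G^2$. If action 1 is then kept,

$$
Q_1(s''+j)\ge R_1v_1K_u\ge G^3\qquad(1\le j\le u).
$$

The weight of action 2 in $[s,s'')$ is at most $6u$, so (9) covers the later steps. Thus $q\ge1.05L$ after $s''$, and action 1 is kept to the end with probability at least $1-n^{-0.05}$. The whole sequence has conditional probability at least

$$
J_1/(uG^8).
\tag{11}
$$

With $s'=s$ this proves (b) in the present case.

*Action 2 is neglected.* Let $J'=\min(J,u)$, and let $p$ be the probability of a surprise in the first $J'$ steps. If $J>u$ and $p\le1/2$, part (a) gives success with probability at least $1/3$. If $J\le u$, Lemma 4 gives

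$$
p\ge1-e^{-JG/(60u)}\ge J/(2u).
$$

So we may assume $p\ge J'/(2u)$.

A surprise of weight above $4u$ has probability below $1/(4u)$ at each step. Hence, with probability at least $J'/(4u)$, the episode ends at a step $s'-1<s+u$ with a surprise of weight in $(v_2,4u]$. In that case $Q_1(s')\le G^2+\ln(4u)\le2G^2$. If action 2 is kept, (6) gives

$$
Q_2(s'-1+j)\ge\frac{R_2v_2\gamma}{m+j}\ge3G^2\qquad(1\le j\le\lceil uG^{-8}\rceil).
$$

This is the situation of the first case, with $J_1\ge uG^{-8}$. By (11), the episode is successful with probability at least $J'/(4uG^{16})$. ∎

Summing (b) over the episodes yields

$$
\mathbb E\sum_{\text{episodes}}\min(J,u)\le3uG^{17}.
\tag{12}
$$

### 4.4 Capture by the better action

A *capture* occurs when an episode reaches its $(u+1)$-st step. By Lemma 5(a), only action 1 is taken from that step to step $n-1$, with conditional probability at least $1-n^{-0.05}$.

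Let $\zeta$ be the first step $s$ at which a capture occurs, or $D(s)\ge S$, or $s=t_*$. Each calm extreme step belongs to an episode, and an episode has at most $\min(J,u)$ steps before $\zeta$. So (12) bounds the expected number of calm extreme steps before $\zeta$.

Let $X$ be the set of the other extreme steps before $\zeta$. Then $|X|\le S+1$. On $\Omega$, Lemma 3(a), the monotonicity of $K$ and (7) give

$$
0.2L\,|X|\le\sum_{s\in X}H(s)\le R_1[C(u+|X|)-C(u)]\,B(\zeta)\le0.05L\,B(\zeta).
$$

Thus $|X|\le B(\zeta)/4$ on $\Omega$, and $|X|\le n$ always. By optional stopping, $\mathbb EB(\zeta)=\mathbb ED(\zeta)$. Therefore

$$
\mathbb ED(\zeta)\le3uG^{17}+\tfrac14\,\mathbb ED(\zeta)+O(1),
$$

and $\mathbb ED(\zeta)\le5uG^{17}$.

By Markov's inequality, with probability $1-O(G^{-3})$ the event $\Omega$ holds and $D(\zeta)+B(\zeta)<S$. Lemma 3(b) then excludes $\zeta=t_*$, so a capture occurs at $\zeta<t_*$. The loss is at most

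$$
t_*/n+O(G^{-3})+n^{-0.05}=O(1/G).
$$

This proves Theorem 2. ∎

## 5 Conclusion

The weight $1/P$ makes the action values correct on average, but it does not remove lock-in from the sampled process. For one agent with zero initial values and two constant rewards in $[0,1]$, the best worst-case loss that fading memory can provide is $\exp[-\Theta(\sqrt{\ln n})]$. The total regret is therefore $n^{1-o(1)}$ for every time step, perception threshold and forgetting curve. The lower bound carries over to any class of multiagent systems that includes such noninteracting agents.

The rate results from two opposing demands. To keep the loss below $e^{-x}$, the capacity must reach about $e^x$. To avoid traps, each constant-factor gain in capacity must, on most scales, take a factor $e^{\Omega(x)}$ in time. Hence $x^2$ is at most of order $\ln n$. A power law spreads the growth of capacity evenly over the scales and meets both demands.

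The unfavorable rewards depend on the kernel and on $n$, so the result does not contradict the mean field limit for fixed rewards on a fixed time interval. The upper bound has been proved only for two actions with constant rewards and a known horizon. Its extension to interacting agents, and the exact constant in (4), remain open.

## Appendix A. The cascade of three jumps

We prove Proposition 2. Put

$$
\eta=L^{-3},\quad t_0=\tau(L^6),\quad W=\tau(c/L^{20}),\quad t=\tau(c),\quad t'=\lfloor t(1+L^{-4})\rfloor,\quad S=\tau(3000Lc/y).
$$

#### Two flat pieces of the kernel

Call an interval of lags *flat* if $K$ varies on it by a factor of at most $e^\eta$. The lags $j\le t_0$ with $K_j\le K_1/(2n)$ carry at most half of $C(t_0)$. The other lags $j\le t_0$ split into at most $2L^4$ flat intervals. One of these, $I_1$, has $\sum_{j\in I_1}K_j\ge L^2/4$, and so $|I_1|\ge L/16$. Put $\kappa_1=\min_{I_1}K$ and $N=\lfloor|I_1|/2\rfloor$. Then $N\kappa_1\ge1$.

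For $N/2\le j\le N$ we have $\kappa_1\le K_j\le C(t_0)/j\le4L^6\kappa_1$. So $[N/2,N]$ contains a flat interval $I_2$ with $|I_2|\ge N/(2L^4)$. Put $\kappa_2=\min_{I_2}K$. Since $\kappa_1\max I_1\le C(t_0)$,

$$
\kappa_2\ge\kappa_1\ge1/N\ge1/t_0,\qquad\kappa_2\max I_1\le8L^{12}.
\tag{13}
$$

#### Choice of the rewards

Let $R_2=y/(100\,C(t))$. Then $1/c\le R_2\le L/c$ and $n^{-2}\le R_2\kappa_1<1$. For $z\in[1,3L]$ the equation

$$
R_2\kappa_1e^\mu=\mu+z
\tag{14}
$$

has a unique positive root $\mu$. It is continuous in $z$ and at most $3L$. Set $R_1=R_2+\mu/C(t)$, so that $R_1\le4L/c$.

The function $R_1\kappa_2e^z-z$ is negative at $z=1$ and exceeds $L+1$ at $z=3L$. Fix $z$ such that

$$
R_1\kappa_2e^z=z+\ln S+1 .
\tag{15}
$$

From (13)–(15) we obtain

$$
e^{-\mu}\le\eta,\qquad e^{-z}\max I_1\le\eta,\qquad Ne^{-\mu}\ge\frac1{6Lc},\qquad Ne^{-z}\ge\frac1{5Lc}.
\tag{16}
$$

In particular $\delta\ge1/c$ and $e^\mu\le6Lct_0$.

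#### The state before the cascade

Apply Lemma 2 with horizon $t'$, the above $W$, and $h=a_1+y/4$. Here $a_1\le\mu+y/50$ and $a_2\le y/50$. Therefore

$$
e^h\le6Lct_0\,e^{0.27y}\le e^yt_0\le W .
$$

Also $R_1C(W)\le8L^{-19}$ and $K_{W+1}\le C(W)/W$. So the first two summands in Lemma 2 total at most some $\sigma=O(L^{-9})$.

Markov's inequality gives $\Pr(Q_i(s)>h)\le\varepsilon_i/(h-a_i)$. Hence

$$
\varepsilon_1\le\sigma+2\varepsilon_2,\qquad\varepsilon_2\le\sigma+\varepsilon_1/6,
$$

and both errors are $O(L^{-9})$.

The part of $Q_i(s+j)$ inherited from before $s$ is nonincreasing in $j$. Its expected decrease between $j=0$ and $j=t_0$ is at most $R_1C(t_0)=o(\eta)$. Moreover $\delta C(s)=\mu+O(\eta)$ for $t-1\le s\le t'$. So for each $s\in[t,t']$, with probability $1-o(1)$,

$$
x_{s-1}=1,\qquad Q_2(s)\le L,\qquad V(s,j)=\mu+O(\eta)\quad(0\le j\le t_0).
\tag{17}
$$

#### The three jumps

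Assume (17). Let $j_1$ be one of the first $N$ elements of $I_1$, and let $j_2\in I_2$. Consider the path that switches to action 2 at $s$, to action 1 at $s+j_1$, and to action 2 at $s+j_1+j_2$, with no other switch from $s$ to $n-1$.

Between these switches the action taken is the one with the larger value, as the estimates below show by induction on the step. Those steps have weights at most 2 and contribute at most $2R_1C(t_0)=o(\eta)$ to either value.

The first switch has probability $1/w$, where $w=e^\mu(1+O(\eta))$. For $1\le j\le j_1$, equation (14) gives

$$
-q(s+j)=R_2wK_j-\mu+O(\eta)\ge z-O(L^{-2}),
$$

with $-q(s+j_1)=z+O(L^{-2})$. By (16), action 2 is kept until $s+j_1$ with probability $1-o(1)$.

The second switch has probability $1/w'$, where $w'=e^z(1+O(L^{-2}))$. For $1\le j\le j_2$ the lag $j_1+j$ remains in $I_1$. So (15) gives

$$
q(s+j_1+j)=R_1w'K_j-z+O(L^{-2})\ge\ln S+1-O(1/L),
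$$

with $q(s+j_1+j_2)=\ln S+1+O(1/L)$. Action 1 is kept until that step with probability $1-o(1)$, because $j_2/S\le t_0/W\le e^{-y}$.

The third switch has probability at least $1/(4S)$ and weight at least $S$. At that step $Q_2\le L+\mu+z+1$, so $Q_1\le9L$. Since $R_2C(S)\ge15L$, Lemma 1 applies.

Together with (17), the path thus has probability at least $e^{-\mu-z}/(10S)$. Different triples $(s,j_1,j_2)$ give disjoint events, since they specify the last three switches. Each leaves at least $n/3$ steps with action 2. By (16),

$$
\rho_n\ge\frac1{3c}\cdot\frac t{L^4}\cdot N\cdot\frac N{2L^4}\cdot\frac{e^{-\mu-z}}{10S}\ge\frac t{1800\,L^{10}c^3S}\ge\frac t{c^4S}.\qquad∎
$$

## Appendix B. Fluctuations of the action values

We prove Lemma 3 in the notation of Section 4.

#### The smaller value stays bounded

Let $M(s)=\min_iQ_i(s)$. Let $\mathcal N_s$ be the event that every action taken before $s$ had probability at least $n^{-2}$. Then $\Pr(\mathcal N_n)\ge1-1/n$. For $x\ge0$ put

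$$
p(x)=\max_{s\le n}\Pr\big(\mathcal N_s,\ M(s)>x\big).
$$

Suppose $\mathcal N_s$ holds and $M(s)>x+7G$. Let $r<s$ be the last step with $M(r)\le x$. The action not taken at $r$ had value at most $x+2L$ there. So the steps strictly between $r$ and $s$ contribute at least $6G$ to its value at $s$. Consequently

$$
\sum_{k<s}K_{s-k}[Y_1(k)+Y_2(k)]\,\mathbf 1\{\mathcal N_k,\ M(k)>x\}\ge6G .
$$

The left-hand side has mean at most $2Gp(x)$. Hence $p(x+7G)\le p(x)/3$, and iteration gives $p(G^2)\le n^{-2}$. Thus, except with probability $O(1/n)$,

$$
M(s)\le G^2\qquad\text{for all }s\le n.
\tag{18}
$$

#### Truncated weights

For $v\ge1$ put

$$
\xi_i^v(k)=(Y_i(k)-1)\,\mathbf 1\{Q_{i'}(k)-Q_i(k)\le\ln v\}.
$$

These martingale differences lie in $[-1,v]$ and have conditional variance at most $v$. For $\lambda=\pm1/(Gv)$, the conditional mean of $e^{\lambda\xi}$ is at most $e^{\lambda^2v}$. The usual exponential martingale argument (cf. [10]) gives, for each interval $I\subset[0,n)$,

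$$
\Pr\Big(\Big|\sum_{k\in I}\xi_i^v(k)\Big|>\frac{|I|}G+4LGv\Big)\le2n^{-4}.
$$

Let $\Omega$ be the event that (18) holds and none of these deviations occurs, for $i=1,2$ and $v\in\{v_i,n^{0.95}\}$. Then $\Pr(\Omega)=1-O(1/n)$.

The upper level sets of a monotone sequence are intervals. So on $\Omega$, every nonnegative monotone sequence $g$ on an interval satisfies

$$
\Big|\sum_kg_k\xi_i^v(k)\Big|\le\frac1G\sum_kg_k+4LGv\max_kg_k .
\tag{19}
$$

Write $\xi_i=\xi_i^{v_i}$. By the definitions,

$$
Y_1(k)\ge1+\xi_1(k)-\mathbf 1\{1\text{ is neglected at }k\},\qquad
Y_2(k)\le1+\xi_2(k)+Y_2(k)\,\mathbf 1\{2\text{ is neglected at }k\}.
\tag{20}
$$

Let $u'=\lceil uG^8\rceil$. On $\Omega$, for $s\le n$,

$$
\begin{aligned}
\sum_{k<s}K_{s+j-k}\,\xi_2(k)&\le2&&(j\ge u),\\
\sum_{k<s}K_{s+j-k}\,\xi_1(k)&\ge-[C(j+u')-C(j)]-2&&(j\ge0).
\end{aligned}
\tag{21}
$$

The first line follows from (19) and (6). For the second, use $\xi_1\ge-1$ at the last $u'$ steps, and (19) and (6) at the earlier ones.

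#### Proof of part (a)

Work on $\Omega$. As long as $\delta C(s)<0.9L$, we have $|q(s)-\delta C(s)|\le3$. This follows by induction on $s$: the truncation at $v=n^{0.95}$ is inactive at all earlier steps, so (19) applies with $\max g\le1/m$. None of these steps is extreme, because $v_i\ge m$.

Together with (18), this gives the first two conditions in (8) at every extreme step $s\le t_*$. For $j\ge u$, relations (20), (21), (7) and the concavity of $C$ give

$$
V(s,j)\ge\delta[C(s+j)-C(j)]-0.05L-4-H(s).
$$

This is the third condition when $H(s)\le0.2L$.

#### Proof of part (b)

Suppose that $\Omega$ holds and $D(t_*)+B(t_*)<S$. For $s<t_*$, relations (20), (21) and (7) give

$$
Q_1(s)\ge R_1[C(s)-C(u')-C(S)]-2\ge R_1C(s)-3L .
$$

At a step that is not extreme, $Q_2\ge Q_1-L$. At an extreme step we use only $Q_2(s)\ge0\ge R_1C(s)-G$. Hence

$$
\sum_{s<t_*}Q_2(s)\ge R_1\sum_{s<t_*}C(s)-4Lt_*-GS .
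$$

On the other hand, (19) and (20) give

$$
\sum_{s<t_*}Q_2(s)=R_2\sum_{k<t_*}C(t_*-1-k)\,Y_2(k)\le R_2\sum_{s<t_*}C(s)+t_*+4LG^2v_2+GS .
$$

By (7), these inequalities imply $\delta\sum_{s<t_*}C(s)\le5Lt_*$. But concavity gives $\sum_{s<t_*}C(s)\ge t_*G/5$, and $\delta G>L^2$. This is a contradiction. ∎

## References

1. I. Lubashevsky, S. Kanemoto, Scale-free memory model for multiagent reinforcement learning. Mean field approximation and rock-paper-scissors dynamics, Eur. Phys. J. B **76**, 69 (2010); arXiv:0911.2406.
2. Y. Sato, J.P. Crutchfield, Coupled replicator equations for the dynamics of learning in multiagent systems, Phys. Rev. E **67**, 015206 (2003).
3. P. Auer, N. Cesa-Bianchi, Y. Freund, R.E. Schapire, The nonstochastic multiarmed bandit problem, SIAM J. Comput. **32**, 48 (2002).
4. S. Bubeck, N. Cesa-Bianchi, Regret analysis of stochastic and nonstochastic multi-armed bandit problems, Found. Trends Mach. Learn. **5**, 1 (2012); arXiv:1204.5721.
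5. W. Chung, V. Thomas, M.C. Machado, N. Le Roux, Beyond variance reduction: Understanding the true impact of baselines on policy optimization, ICML (2021); arXiv:2008.13773.
6. J. Mei, B. Dai, C. Xiao, C. Szepesvári, D. Schuurmans, Understanding the effect of stochasticity in policy optimization, NeurIPS (2021); arXiv:2110.15572.
7. J.R. Anderson, L.J. Schooler, Reflections of the environment in memory, Psychol. Sci. **2**, 396 (1991).
8. W.A. Wickelgren, Single-trace fragility theory of memory dynamics, Mem. Cognit. **2**, 775 (1974).
9. H. Pollard, The completely monotonic character of the Mittag-Leffler function $E_a(-x)$, Bull. Amer. Math. Soc. **54**, 1115 (1948).
10. D.A. Freedman, On tail probabilities for martingales, Ann. Probab. **3**, 100 (1975).
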